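# Hypothesis Testing with Malicious Robots That Overhear Their Own Trust Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary hypothesis testing at a Fusion Center (FC) that receives a one-bit report and a stochastic trust value for each robot, when every malicious robot sees a noisy copy of its own trust value before reporting. For arbitrary trust distributions and leaks, we find the exact proportion of malicious robots that the FC can tolerate and attain it with a signed vote. This proportion is below one precisely when a malicious robot has a bounded unbiased estimator of its own trust likelihood ratio. For Gaussian trust values in any dimension, $k$ legitimate robots withstand $k^{\beta+o(1)}$ malicious robots and no more, with an explicit exponent $\beta$. The exponent depends on the covariances and the leak, but not on the gap between the legitimate and malicious means. In one dimension, the tolerance becomes superlinear as soon as legitimate trust values are as concentrated as an attacker's posterior on its own trust value. We determine it up to a constant factor at and beyond this transition.

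## I. Introduction

We consider a group of robots that report to an FC whether an event has occurred. Some are malicious, and under a Sybil attack they may far outnumber the others. Cavorsi, Akgün, Yemini, Goldsmith and Gil [1] showed that the FC can survive a malicious majority if each report carries a *trust value*, a noisy physical indication of the sender's legitimacy. Their Two Stage Approach (2SA) discards distrusted reports and works up to a critical proportion of malicious robots.

The model in [1] takes trust values to be independent of reports. However, a trust value is computed from the robot's own transmission, over a channel that the robot can also measure. A malicious robot may therefore know roughly how it has been scored, and choose its report accordingly. *We ask how many malicious robots any decision rule can tolerate when each of them overhears its own trust value through noise.*

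We first give an exact critical proportion for every trust distribution and every leak. For finitely many trust values, the setting of [1], it is the solution of a linear program.

We then solve the Gaussian case in every dimension. The critical proportion there is often one, so we determine the tolerable *number* of malicious robots. Table I gives the scalar answer.

**Table I.** Malicious robots tolerated by $k$ legitimate robots. Trust values are $N(\mu,\sigma^2)$ for legitimate robots and $N(0,1)$ for malicious robots. The leak has correlation $\rho\in(0,1)$. The constants $\beta,\Delta,\Lambda,\kappa$ are given explicitly below.

| Legitimate variance | Tolerable number |
|---|---|
| $\sigma^2<1-\rho^2$ | $\Theta(k^\beta/\sqrt{\log k})$, with $1<\beta<2$ |
| $\sigma^2=1-\rho^2$ | $\Theta(k\sqrt{\log k})$ |
| $1-\rho^2<\sigma^2<1$ | $(1+o(1))\Delta\Lambda k$ |
| $\sigma^2=1$, $\mu\ne0$ | $k\exp((\kappa+o(1))\sqrt{\log k})$ |
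| $1<\sigma^2<2$ | $k^{\beta+o(1)}$, with $\sigma^2<\beta<2$ |
| $\sigma^2\ge2$ | $k^{\sigma^2+o(1)}$ |

In the first four rows the 2SA tolerates at most what is possible under a perfect leak, which in the first three is $O(k)$. The fourth row shows that a mean gap alone, however large, gives only $k^{1+o(1)}$ under every nonzero leak.

## II. Related Works

Without trust values, Byzantine sensors blind the FC by making the two hypotheses produce the same report distribution [2], [3]. Our attack does this approximately, and separately at each trust value. Trust values have also been used for consensus [4]. The recent work [5] lets malicious agents time their attacks using their own attack histories. To our knowledge, the limits of detection under a noisy leak of the trust value have not been studied.

The closest threat model is that of Ferrante et al. [6], where an attacker uses correlated Gaussian side information to forge a channel estimate. Our attackers cannot alter their trust values and control only one bit each, so the question becomes how many of them are needed. Our equation $Th=L$ is a signed, bounded relative of the simulatability condition of Maurer and Wolf [7]. Attackers with noisy observations are called myopic in coding theory [8].

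Several tools are borrowed. Theorem 1 applies the convex duality between linear statistics and two-point lower bounds [9], [10]. Signed weights are a standard correction for label noise [11]. Hermite functions have been used for lower bounds on Gaussian mixtures in [12], [13]. The exponent $\max\{2,\sigma^2\}$ for detecting a sparse Gaussian component [14] is the limit of our $\beta$ as $\rho\to0$ when $\sigma\neq1$. Our contribution is the critical proportion under a leak and the thresholds of Section V.

## III. Problem Formulation

There are $N=k+n$ robots, of which at least $k$ are legitimate, and we set $\overline m=n/N$. The event is $\Xi\in\{0,1\}$, and $\pi_{\min}>0$ is the smaller of its two prior probabilities. The FC receives a report $Y_i\in\{0,1\}$ and a trust value $\alpha_i$ for each robot $i$.

**Definition 1 (Legitimate robot).** Its report has false alarm and missed detection probabilities $P_{\rm FA,L},P_{\rm MD,L}\in(0,1/2)$. Its trust value has law $p$ and is independent of the report and of $\Xi$. Legitimate robots are independent given $\Xi$.

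**Definition 2 (Malicious robot).** It has a trust value $\alpha_i$ with law $q$ and a *leak* $Z_i$. The pairs $(\alpha_i,Z_i)$ are i.i.d. and independent of $\Xi$ and of the legitimate robots. An *attack* chooses all malicious reports as a randomized function of $\Xi$, the robots' identities, all leaks, and all legitimate reports and trust values.

**Assumption 1.** The likelihood ratio $L=dp/dq$ exists. The FC knows $k$, $n$ and the distributions above.

Write $S_i=2Y_i-1$ and $\xi=2\Xi-1$, and set
$$\Delta=1-P_{\rm FA,L}-P_{\rm MD,L},\qquad \nu=P_{\rm FA,L}-P_{\rm MD,L},\qquad \delta=\Delta-|\nu|>0 .$$
A legitimate robot has $\mathbb E[S_i\mid\Xi]=\nu+\xi\Delta$. For a malicious robot, define
$$Th(a)=\mathbb E[h(Z)\mid\alpha=a],\qquad T^*w(z)=\mathbb E[w(\alpha)\mid Z=z].$$

### A. The objective of the FC

Let $P_{\rm e}^*(k,n)$ be the smallest error probability that a decision rule can guarantee over all identities and attacks. As $k\to\infty$, we call the FC *resilient* if $P_{\rm e}^*\to0$. We call it *blind* if $P_{\rm e}^*\to\pi_{\min}$, the error of guessing from the prior.

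**Problem 1.** For a given leak, find the proportion of malicious robots that separates resilience from blindness.

**Problem 2.** For Gaussian trust values and leaks, find the number of malicious robots that separates them.

## IV. Signed Trust Vote

### A. Signed Trust Vote Algorithm

Suppose each malicious robot sends a sign with mean $-\xi h(Z_i)$. At trust value $a$, the net evidence for the truth is then proportional to $k\Delta L(a)-nTh(a)$. This motivates defining, for real $k,n>0$,
$$J(k,n)=\min_{\|h\|_\infty\le1}\ \mathbb E_q\frac{(k\Delta L-nTh)^2}{kL+n}.\tag{1}$$

**Lemma 1.** *The minimum in (1) is attained. For a minimizer $h$, the function $w=(k\Delta L-nTh)/(kL+n)$ satisfies $|w|\le1$ and*
$$k\Delta\,\mathbb E_pw-n\,\mathbb E|T^*w|=k\,\mathbb E_pw^2+n\,\mathbb E_qw^2=J(k,n).\tag{2}$$
*Moreover, $J$ is nonincreasing in $n$, and $J(ck,cn)=cJ(k,n)$ for $c>0$.*

*Proof.* The objective is continuous and convex on $L^2(Z)$, and the feasible set is weakly compact, so a minimizer exists. First-order optimality gives $\mathbb E[h'T^*w]\le\mathbb E[hT^*w]$ whenever $|h'|\le1$. Hence $\mathbb E_q[wTh]=\mathbb E|T^*w|$. Both expressions in (2) therefore equal $\mathbb E_q[w^2(kL+n)]=J$.

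Increasing $n$ enlarges both the set of functions $nh$ and the denominator in (1), which gives monotonicity. The remaining claims are immediate. ∎

> **Algorithm 1: Signed Trust Vote**
> **Input:** reports, trust values, $k$, $n$. **Output:** a decision on $\Xi$.
> 1. Offline, solve (1) and form $w$.
> 2. Compute $V=\sum_i w(\alpha_i)S_i-k\nu\,\mathbb E_pw$.
> 3. Return $1$ if $V\ge0$, and $0$ otherwise.

The online cost is $O(N)$. The weights can be negative, so a report may count against the hypothesis it supports.

### B. Error Bounds for the Signed Trust Vote

**Theorem 1.** *Under every attack, Algorithm 1 errs with probability at most $\exp(-\delta J(k,n)/4)$. Conversely, for $0<\epsilon\le1/2$,*
$$P_{\rm e}^*(k,n)\ge\pi_{\min}\Big(1-3\sqrt{J(k,(1-\epsilon)n)}\Big)-\frac1{k\epsilon^2\overline m^2}.\tag{3}$$

*Proof.* Fix $\Xi$ and let $s=\delta/2$. An error has probability at most $\mathbb Ee^{-s\xi V}$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

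Condition on the legitimate data, the leaks and the attack's randomness. The malicious reports are now fixed, and the malicious trust values are independent. Malicious robot $i$ contributes a factor at most
$$1+s|T^*w(Z_i)|+s^2\,\mathbb E[w(\alpha_i)^2\mid Z_i].$$
This bound depends only on $Z_i$, so the remaining expectation factorizes. Each malicious factor is at most $\exp(s\,\mathbb E|T^*w|+s^2\mathbb E_qw^2)$, which is at least one.

Each legitimate factor is at most $\exp(-s(\Delta+\xi\nu)\mathbb E_pw+s^2\mathbb E_pw^2)$. This is at most one, because (2) gives $\mathbb E_pw^2\le\mathbb E_pw$. The bound is thus largest with exactly $k$ legitimate robots, and (2) yields
$$\mathbb Ee^{-s\xi V}\le e^{-sJ+s^2J}\le e^{-\delta J/4}.$$

For the converse, let $n'=(1-\epsilon)n$, and take $h,w$ from Lemma 1 for $J'=J(k,n')$. Make each robot legitimate independently with probability $\lambda=k/(k+n')$. Each malicious robot independently sends a sign with mean $-\xi h(Z_i)$.

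Given $\Xi$, the pairs $(\alpha_i,S_i)$ are i.i.d. The trust value has law $(kp+n'q)/(k+n')$, and
$$\mathbb E[S_i\mid\alpha_i,\Xi]=B(\alpha_i)+\xi w(\alpha_i),\qquad B=\frac{k\nu L}{kL+n'},\qquad |B|\le\tfrac12 .$$
Given $\alpha_i$, the squared Hellinger distance between the two report laws is at most
$$\frac{w^2}{1+B}+\frac{w^2}{1-B}\le\frac83w^2 .$$
Averaging and summing over the $N\le2(k+n')$ robots gives at most $16J'/3$. The total variation distance is therefore at most $3\sqrt{J'}$, and every rule errs with probability at least $\pi_{\min}(1-3\sqrt{J'})$.

Finally, $N\lambda-k=N\lambda\epsilon\overline m$. By Chebyshev's inequality, fewer than $k$ robots are legitimate with probability at most $1/(k\epsilon^2\overline m^2)$. Subtracting this gives (3). ∎

The converse uses no cooperation. All our thresholds are therefore the same for independent and for colluding attackers.

### C. Analyzing the Limits of the Fusion Center

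Define
$$\Lambda=\inf\{\|h\|_\infty: Th=L\}\in[1,\infty].$$
This is the smallest bound on an unbiased estimator, computed from the leak, of a malicious robot's own likelihood ratio.

**Theorem 2.** *Let $m^*=\Delta\Lambda/(1+\Delta\Lambda)$, with $m^*=1$ if $\Lambda=\infty$. Suppose $\overline m\to m\in(0,1)$. If $m<m^*$, the error of Algorithm 1 decays exponentially in $N$. If $m>m^*$, the FC is blind.*

*Proof.* Since the minimum in (1) is attained, $J(1,R)>0$ for $R<\Delta\Lambda$. Also $J(1,R)=0$ for $R>\Delta\Lambda$.

If $m<m^*$, choose $R$ between $m/(1-m)$ and $\Delta\Lambda$. Eventually $J(k,n)\ge kJ(1,R)$. If $m>m^*$, then for small $\epsilon$ we eventually have $J(k,(1-\epsilon)n)=0$. Theorem 1 gives both claims. ∎

This solves Problem 1. It also locates the 2SA. Against any rule that is nondecreasing in each report, the worst attack is to always lie, which does not use the leak. Such a rule has the same worst-case error as under the perfect leak $Z=\alpha$, for which $\Lambda=\operatorname{ess\,sup}L$. It cannot benefit from noise in the attacker's observation.

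## V. Gaussian Trust Values

**Assumption 2.** Trust values lie in $\mathbb R^D$, with $q=N(0,I)$, $p=N(\mu,\Sigma)$ and $\Sigma\succ0$. The leak is $Z=\Gamma\alpha+(I-\Gamma^2)^{1/2}W$, where $W\sim N(0,I)$ is independent of $\alpha$ and $\Gamma=\operatorname{diag}(\rho_l)$ with $0<\rho_l<1$.

After affine changes of coordinates, this covers every jointly Gaussian pair $(\alpha,Z)$ with $D$ canonical correlations in $(0,1)$. Set
$$u_l=\tfrac12\operatorname{arcosh}(\rho_l^{-2}),\qquad U=\operatorname{diag}(u_l),\qquad G=(\tanh U)^{1/2}(2\Sigma^{-1}-I)(\tanh U)^{1/2}.$$
If the operator norm $\|\Sigma\|$ is at least $2$, let $\beta=\|\Sigma\|$. Otherwise $G\succ0$, and we let
$$\theta=\max\{\vartheta\in(0,1]:\ \tanh(\vartheta U)\preceq G\preceq\coth(\vartheta U)\},\qquad \beta=\frac2{1+\theta}.\tag{4}$$
Since $\tanh^2u_l=(1-\rho_l^2)/(1+\rho_l^2)$, we have $\beta=1$ exactly when $I-\Gamma^2\preceq\Sigma\preceq I$.

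Below, $c$ and $C$ denote positive constants that depend only on the model. By Theorem 1, resilience follows from $J(k,n)\to\infty$. For $n\ge k$, blindness follows from $J(k,n/2)\to0$.

### A. Reduction to an Approximation Problem

Define
$$\mathcal E(R)=\inf_{\|h\|_\infty\le R}\|L-Th\|_{L^2(q)},\qquad Q(k,n)=\frac{k^2\Delta^2}{n}\,\mathcal E\Big(\frac n{k\Delta}\Big)^2 .$$

**Lemma 2.** *For $r\ge2$,*
$$J\le Q\le2J+4k^rn^{1-r}\,\mathbb E_qL^r.\tag{5}$$
*The last term can be dropped if $kL\le n$ everywhere. For $1<r\le2$, we have $J\le k^rn^{1-r}\mathbb E_qL^r$. For $r>1$, the moment $\mathbb E_qL^r$ is finite if $\|\Sigma\|<r/(r-1)$.*

*Proof.* The quantity $Q$ is (1) with denominator $n$, so $J\le Q$. Where $kL\le n$, the two denominators differ by a factor of at most two. Elsewhere,
$$(k\Delta L-nTh)^2/n\le4k^2L^2/n\le4k^rn^{1-r}L^r.$$
For $r\le2$, take $h=0$ and use $kL+n\ge(kL)^{2-r}n^{r-1}$. The moment is a Gaussian integral, which converges if $r\Sigma^{-1}\succ(r-1)I$. ∎

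We use the following classical facts about the orthonormal Hermite functions $\psi_j$ [15, Ch. 5 and §8.22], [16, Ch. 1].

- **(H1)** $\sum_j\psi_j(x)\zeta^j/\sqrt{j!}=\pi^{-1/4}\exp(-x^2/2+\sqrt2x\zeta-\zeta^2/2)$.
- **(H2)** For $u>0$, the sum $\sum_je^{-uj}\psi_j(x)\psi_j(y)$ is a positive constant times $\exp(-\tfrac12(x^2+y^2)\coth u+xy/\sinh u)$.
- **(H3)** $\|\psi_j\|_\infty\le1$, $\ \|x\psi_j\|_2^2=j+\frac12$, $\ \psi_j''=(x^2-2j-1)\psi_j$, and $\sqrt2\psi_j'=\sqrt j\psi_{j-1}-\sqrt{j+1}\psi_{j+1}$.
- **(H4)** For fixed $y$, $\ \psi_j(y)=(2/(\pi^2j))^{1/4}[\cos(\sqrt{2j+1}\,y-j\pi/2)+o(1)]$.

Cauchy–Schwarz with the weight $j+\frac12+x^2$ gives $\|\psi_j\|_1\le C(1+j)^{1/4}$. For a multi-index $j$, the symbol $\psi_j$ denotes the product function. Let $K$ be the integral operator with kernel (H2) in each coordinate, so that $K\psi_j=e^{-u\cdot j}\psi_j$.

**Lemma 3.** *Suppose $\|\Sigma\|<2$. Let*
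$$M=e^{\theta U}(I-G)(I+G)^{-1}e^{\theta U},\qquad \eta=2e^{\theta U}(I+G)^{-1}(\tanh U)^{1/2}\Sigma^{-1}\mu .$$
*There are constants $b_0,C_0>0$ such that the coefficients defined by*
$$\sum_jb_j\frac{\zeta^j}{\sqrt{j!}}=b_0\exp\big(\tfrac12\zeta^\top M\zeta+\eta^\top\zeta\big)\tag{6}$$
*satisfy*
$$\mathcal E(R)=C_0\inf_{\|h\|_\infty\le R}\|f-Kh\|_2,\qquad f=\sum_jb_je^{-\theta u\cdot j}\psi_j .\tag{7}$$
*Moreover $\|M\|\le1$, with equality if $\theta<1$.*

*Proof.* Identify $p$ and $q$ with their densities. In each coordinate, the operator $h\mapsto\sqrt q\,Th$ has kernel proportional to
$$\exp\Big(-\frac{a^2}4-\frac{(z-\rho a)^2}{2(1-\rho^2)}\Big).$$
Substitute $a=x\sqrt{2\tanh u}$ and $z=y\sqrt{(1-\rho^2)\coth u}$. Since $\sinh^2u=(1-\rho^2)/(2\rho^2)$, the kernel becomes that of (H2). Rescaling the argument of $h$ preserves its supremum norm.

The same substitution turns $p/\sqrt q$ into a positive multiple of
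$$\exp\big(-\tfrac12x^\top Gx+\sqrt2\,x^\top(\tanh U)^{1/2}\Sigma^{-1}\mu\big).$$
Let $f$ be the multiple for which (7) holds. Integrating $f$ against (H1), with $\zeta$ replaced by $e^{\theta U}\zeta$, gives (6).

Finally, $(I-G)(I+G)^{-1}=2(I+G)^{-1}-I$. This matrix lies between $-e^{-2\vartheta U}$ and $e^{-2\vartheta U}$ exactly when $\tanh(\vartheta U)\preceq G\preceq\coth(\vartheta U)$. Hence $\|M\|\le1$. If $\|M\|<1$ and $\theta<1$, continuity would allow a larger $\vartheta$ in (4). ∎

We need large coefficients at every scale, so that our bounds hold for all large $k$.

**Lemma 4.** *The coefficients in (6) satisfy*
$$|b_j|\le C(1+|j|)^{D/4}\exp\Big(\sum_l|\eta_l|\sqrt{j_l}\Big).\tag{8}$$
*If $\|M\|=1$, then as $X\to\infty$ there are indices $j=j(X)$ with $u\cdot j=(1+o(1))X$ and $|b_j|\ge e^{-o(X)}$.*

*Proof.* Apply Cauchy's estimate to (6) on the polydisc with radii $\sqrt{j_l}$. There $|\zeta^\top M\zeta|\le|j|$, and Stirling's formula gives (8).

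For the second claim, choose a real unit vector $v$ with $Mv=\pm v$. Setting $\zeta=sv$ in (6) gives
$$b_0e^{\pm s^2/2+(\eta^\top v)s}=\sum_dB_d\frac{s^d}{\sqrt{d!}},\qquad B_d=\sum_{|j|=d}b_j\binom dj^{1/2}v^j .$$
Differentiating in $s$ yields $\sqrt{d+1}\,B_{d+1}=(\eta^\top v)B_d\pm\sqrt d\,B_{d-1}$. Hence
$$\max(|B_{d-1}|,|B_d|)\le(1+C/\sqrt d)\max(|B_d|,|B_{d+1}|),$$
and by iteration $\max(|B_d|,|B_{d+1}|)\ge b_0e^{-C\sqrt d}$.

Let $\bar u=\sum_lu_lv_l^2$. The numbers $\binom djv^{2j}$ are multinomial probabilities. By Hoeffding's inequality, each is at most $2e^{-cd^{2/3}}$ when $|u\cdot j-d\bar u|>d^{5/6}$. The sum $B_d$ has at most $(d+1)^D$ terms, so by (8) these indices contribute at most $e^{-cd^{2/3}}$ to it for large $d$, with a smaller $c$.

Take $d=\lfloor X/\bar u\rfloor$. One of the remaining indices of degree $d$ or $d+1$ must have $|b_j|\ge e^{-O(\sqrt d)}$. ∎

Testing (7) against $\psi_j$ gives
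$$\mathcal E(R)\ge C_0\big(|b_j|e^{-\theta u\cdot j}-Re^{-u\cdot j}\|\psi_j\|_1\big).\tag{9}$$
In the other direction, define $h_X=\sum_{u\cdot j\le X}b_je^{(1-\theta)u\cdot j}\psi_j$. By (8),
$$\|h_X\|_\infty\le e^{(1-\theta)X+o(X)},\qquad \|f-Kh_X\|_2\le e^{-\theta X+o(X)}.\tag{10}$$

### B. The Exact Exponent

**Theorem 3.** *Under Assumption 2, fix $\epsilon>0$. The FC is resilient if $n\le k^{\beta-\epsilon}$ and blind if $n\ge k^{\beta+\epsilon}$.*

*Proof.* By monotonicity of $J$, it suffices to take $n=k^\gamma$ with $\gamma$ close to $\beta$. We show that $J\to0$ for $\gamma>\beta$ and $J\to\infty$ for $\gamma<\beta$.

*Case 1: $\|\Sigma\|\ge2$.* For $\gamma>\beta$, choose $r$ with $\beta<r/(r-1)<\gamma$. Then $r<2$, and Lemma 2 gives $J\to0$.

For $\gamma<\beta$, let $e$ be a top unit eigenvector of $\Sigma$, and let $A=\{a:e^\top a>\sqrt{2\log n}\}$. Then $nq(A)\le1$, while $kp(A)=kn^{-1/\beta-o(1)}\to\infty$. Restricting (1) to $A$ and applying Cauchy–Schwarz gives
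$$J\ge\frac{(k\Delta p(A)-1)^2}{kp(A)+1}\to\infty .$$

*Case 2: $\|\Sigma\|<2$.* Let $X=\frac12\log n$, and note that $k=n^{1/\gamma}$.

Suppose $\gamma>\beta$, so that $1/\gamma<(1+\theta)/2$. By (10), eventually
$$\|h_X\|_\infty\le n^{(1-\theta)/2+o(1)}\le n/(k\Delta).$$
Therefore $J\le Q\le k^2n^{-1-\theta+o(1)}\to0$.

Suppose $\gamma<\beta$. If $\theta=1$, then $n=o(k)$, and eventually $J\ge kJ(1,\Delta/2)\to\infty$. So let $\theta<1$, and take $j$ from Lemma 4. For $R=n/(k\Delta)$, the first term in (9) is $n^{-\theta/2+o(1)}$ and the second is $n^{1/2+o(1)}/k$. The first dominates because $1/\gamma>(1+\theta)/2$. Hence $Q\ge k^2n^{-1-\theta-o(1)}\to\infty$.

It remains to pass from $Q$ to $J$. Strict concavity of $\tanh$ gives $G\succeq\tanh(\theta U)\succ\theta\tanh U$, which implies $\|\Sigma\|<\beta$. Since $\gamma$ is close to $\beta<2$, we can choose $r>2$ with $\|\Sigma\|<r/(r-1)<\gamma$. The last term of (5) then tends to zero, so $J\to\infty$. ∎

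This solves Problem 2 at the level of the exponent. The mean $\mu$ does not appear in $\beta$. In one dimension, with $\sigma^2<2$,
$$\beta=\max\Big\{1,\frac{2u}{u+u'}\Big\},\qquad u'=\operatorname{artanh}\min\{G,1/G\},\qquad G=\Big(\frac2{\sigma^2}-1\Big)\tanh u .\tag{11}$$

### C. Behavior of the Threshold Beyond the Exponent

We begin with the linear phase, and with the effect of quantizing trust values as in the experiment of [1].

**Proposition 1.** *If $I-\Gamma^2\prec\Sigma\prec I$, then*
$$\Lambda=\frac{\det\Gamma}{\sqrt{\det(\Sigma-I+\Gamma^2)}}\exp\big(\tfrac12\mu^\top(I-\Sigma)^{-1}\mu\big).$$
*For any $\mu$ and $\Sigma$, if the FC records only which of finitely many fixed cells contains each trust value, then $\Lambda<\infty$.*

*Proof.* Given $Z=z$, a malicious trust value is $N(\Gamma z,I-\Gamma^2)$. The equation $Th=L$ says that this channel maps the signed measure $h\,dN(0,I)$ to $p$. By Fourier uniqueness, that measure must be $N(\Gamma^{-1}\mu,\Gamma^{-1}(\Sigma-I+\Gamma^2)\Gamma^{-1})$. Maximizing its density ratio to $N(0,I)$ gives the formula.

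After quantization, $T$ maps bounded functions into a finite-dimensional space. If it were not onto, some nonzero function $w$ that is constant on cells would satisfy $T^*w=0$. This is impossible because Gaussian convolution is injective. ∎

Any fixed quantizer thus reduces the tolerance to $O(k)$, even when $\beta>1$. We next consider trust values that differ only in their means.

**Theorem 4.** *Let $\Sigma=I$ and $\mu\ne0$, and set $\kappa^2=\sum_l\mu_l^2\sinh(2u_l)/u_l$. Fix $\epsilon>0$. The FC is resilient if $n\le ke^{(\kappa-\epsilon)\sqrt{\log k}}$ and blind if $n\ge ke^{(\kappa+\epsilon)\sqrt{\log k}}$.*

*Proof.* Here $\theta=1$, $M=I$ and $\eta_l=\mu_l\sqrt{2\sinh2u_l}$. We claim that
$$\max_{u\cdot j\le X}\log|b_j|=\kappa\sqrt{2X}+O(\log X).\tag{12}$$
The upper bound follows from (8) and Cauchy–Schwarz.

For the lower bound, note that (6) factorizes over coordinates. In one coordinate with $j$ even, the coefficient is
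$$\sum_{i\le j,\ i\text{ even}}\frac{\sqrt{j!}\;\eta^i}{i!\,2^{(j-i)/2}((j-i)/2)!}.$$
All terms are nonnegative. Keeping only $i=2\lfloor|\eta|\sqrt j/2\rfloor$ gives, for large $j$, at least
$$c\,j^{-1/4}\frac{(|\eta|\sqrt{j-i})^i}{i!}=e^{|\eta|\sqrt j-O(\log j)} .$$
Choosing $j_l$ as the largest even integer not exceeding $X\eta_l^2/(2\kappa^2u_l^2)$ proves (12).

Write $n=kR$ with $R=e^{\kappa'\sqrt{\log k}}$. If $\kappa'>\kappa$, choose $\lambda>1$ with $\kappa\sqrt\lambda<\kappa'$, and set $X=\frac\lambda2\log k$. By (12), eventually $\|h_X\|_\infty\le R$. Then (10) gives $Q\le k^{1-\lambda+o(1)}\to0$.

Since $\sinh2u>2u$, we have $\kappa>\sqrt2|\mu|$. For resilience it is therefore enough to treat $\sqrt2|\mu|<\kappa'<\kappa$. Apply (9) to the maximizer in (12) with $X=\frac12\log k$. This gives $\mathcal E(R/\Delta)\ge c|b_j|/\sqrt k$, so $Q\ge cb_j^2/R\to\infty$.

Finally, $\mathbb E_qL^r=e^{r(r-1)|\mu|^2/2}$. With $r=1+|\mu|^{-2}\log R$, the last term of (5) equals $4k^{1-\kappa'^2/(2|\mu|^2)}\sqrt R$, which tends to zero. Hence $J\to\infty$. ∎

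For concentrated scalar trust values, we can locate the threshold up to a constant factor.

**Theorem 5.** *Let $D=1$ and let $\mu$ be arbitrary. Define*
$$n_0=\begin{cases}k^\beta/\sqrt{\log k},&\sigma^2<1-\rho^2,\\ k\sqrt{\log k},&\sigma^2=1-\rho^2.\end{cases}$$
*The FC is resilient if $n/n_0\to0$ and blind if $n/n_0\to\infty$.*

*Proof.* The ratio $L$ is bounded, and by monotonicity we may assume $n\ge k\sup L$. Lemma 2 then gives $J\le Q\le2J$.

In both cases $G=\coth(\theta u)$, so $M=-1$. Comparing (6) with (H1) shows that $b_j=C_1\psi_j(y)$, where $y=\eta/\sqrt2$ and $C_1>0$. By (H4),
$$|b_j|\le C(1+j)^{-1/4},\qquad b_j^2+b_{j+1}^2\asymp j^{-1/2}.\tag{13}$$

*Case 1: $\sigma^2<1-\rho^2$, so $\theta<1$.* Set
$$d=\Big\lceil\frac{\log k}{(1+\theta)u}\Big\rceil,\qquad R_0=e^{(1-\theta)ud}d^{-1/2},\qquad E_0=e^{-\theta ud}d^{-1/4}.$$
Then $kR_0\asymp k^2E_0^2\asymp n_0$. It suffices to prove
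$$\mathcal E(cR_0)\ge cE_0,\qquad \mathcal E(CR_0)\le CE_0,$$
since these give $Q\ge cn_0/n$ for $n=o(n_0)$ and $Q\le Cn_0/n$ for $n/n_0\to\infty$. The first bound follows from (9) and (13) with $j=d$ or $j=d+1$.

For the second, we first show that
$$\|\psi_j-\psi_{j+2}\|_\infty\le C(1+j)^{-1/4}.\tag{14}$$
Sonin's function $\Psi=\psi_j'^2+(2j+1-x^2)\psi_j^2$ has derivative $-2x\psi_j^2$. Thus $\Psi\le\Psi(0)=O(\sqrt j)$, by (H3) and (H4). At a maximum of $|\psi_j'|$ we have $\psi_j''=0$, and there $\psi_j'^2=\Psi$. So $\|\psi_j'\|_\infty=O(j^{1/4})$. Now (14) follows from
$$\sqrt j\,(\psi_{j-1}-\psi_{j+1})=\sqrt2\psi_j'+(\sqrt{j+1}-\sqrt j)\psi_{j+1}.$$

Let $g_j=b_je^{(1-\theta)uj}$ and $A_j=g_j+g_{j-2}+\cdots$. Since $\theta<1$, (13) gives $|A_j|\le Ce^{(1-\theta)uj}(1+j)^{-1/4}$. Take
$$h=\sum_{j\le d}A_j(\psi_j-\psi_{j+2})=\sum_{j\le d}g_j\psi_j-A_{d-1}\psi_{d+1}-A_d\psi_{d+2}.$$
The first expression and (14) give $\|h\|_\infty\le CR_0$. The second shows that $Kh$ matches $f$ through degree $d$, and that $\|f-Kh\|_2\le CE_0$.

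*Case 2: $\sigma^2=1-\rho^2$, so $\theta=1$.* For blindness, let $d=\lceil u^{-1}\log k\rceil$ and $h=\sum_{j\le d}b_j\psi_j$. By (13) and (H3), $\|h\|_2^2\le C\sqrt d$ and $\|h'\|_2\le C\sqrt d\,\|h\|_2$. Hence
$$\|h\|_\infty^2\le2\|h\|_2\|h'\|_2\le Cd .$$
Also $\|f-Kh\|_2\le C/k$. Thus $Q\le C/n\to0$ once $n\ge Cn_0$.

For resilience, let $d=\lfloor(4u)^{-1}\log k\rfloor$, and set
$$g(x)=\Big(\sum_{j\le d/2}\psi_j(y/\sqrt2)\,\psi_j(x/\sqrt2)\Big)^2,\qquad \Phi=\sum_{j\le d/2}\psi_j(y/\sqrt2)^2\asymp\sqrt d .$$
Then $g(y)=\Phi^2$ and $\|g\|_1=\sqrt2\,\Phi$. The function $g$ is $e^{-x^2/2}$ times a polynomial of degree at most $d$. So $g=\sum_{j\le d}\hat g_j\psi_j$, with $|\hat g_j|\le\|g\|_1$.

Let $v=\sum_{j\le d}\hat g_je^{uj}\psi_j$, so that $\|v\|_2\le k^{1/4+o(1)}$. If $\|h\|_\infty\le c\sqrt d$ with $c$ small, then for large $k$,
$$\langle f-Kh,v\rangle=C_1g(y)-\langle h,g\rangle\ge C_1\Phi^2-c\sqrt{2d}\,\Phi\ge1 .$$
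Therefore $\mathcal E(c\sqrt d)\ge k^{-1/4-o(1)}$. For $n=o(n_0)$ this gives $Q\ge k^{1/2-o(1)}\to\infty$. ∎

## VI. Numerical Results

We evaluate the formulas above; no new experiment is reported.

**Binary trust values.** The hardware experiment of [1] has $p(1)=0.8350$, $q(1)=0.1691$ and $\Delta=0.71$. Suppose each malicious robot sees its trust bit flipped with probability $\tau<1/2$. The equation $Th=L$ has a unique solution, and
$$\Lambda=\frac{L(1)+L(0)}2+\frac{L(1)-L(0)}{2(1-2\tau)} .$$

| $\tau$ | 0 | 0.10 | 0.25 | 0.40 | 0.45 |
|---|---|---|---|---|---|
| $m^*$ | 0.778 | 0.797 | 0.838 | 0.911 | 0.949 |

By Section IV-C, the 2SA is not resilient beyond $0.778$ for any $\tau$.

**Gaussian trust values.** For $\sigma=1/2$, formula (11) gives the following exponents for every $\mu$.

| $\rho$ | 0.1 | 0.5 | 0.8 | $\ge\sqrt3/2$ |
|---|---|---|---|---|
| $\beta$ | 1.90 | 1.69 | 1.23 | 1 |

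The 2SA, and every rule based on a fixed quantization, tolerates only $O(k)$ malicious robots in each of these cases.

## VII. Conclusion

We found the exact critical proportion of malicious robots under any leak of their trust values, and the exact tolerance exponent for Gaussian trust values in any dimension. The exponent is governed by the spread of legitimate trust values and the accuracy of the leak. Separating the means does not change it, and a fixed quantizer reduces it to one.

The results assume that the FC knows the trust distributions and the leak channel, and that attackers cannot alter their trust distribution. Outside the cases of Section V-C, we have determined only the exponent of the Gaussian threshold.

## References

[1] M. Cavorsi, O. E. Akgün, M. Yemini, A. Goldsmith and S. Gil, "Exploiting trust for resilient hypothesis testing with malicious robots," arXiv:2303.04075, 2023.

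[2] S. Marano, V. Matta and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, 2009.

[3] B. Kailkhura, Y. S. Han, S. Brahma and P. K. Varshney, "Distributed Bayesian detection with Byzantine data," arXiv:1307.3544.

[4] M. Yemini, A. Nedić, A. Goldsmith and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," arXiv:2103.05464.

[5] O. E. Akgün, S. Aydın, S. Gil and A. Nedić, "Multi-agent trustworthy consensus under random dynamic attacks," arXiv:2504.07189.

[6] A. Ferrante, N. Laurenti, C. Masiero, M. Pavon and S. Tomasin, "On the achievable error region of physical layer authentication techniques over Rayleigh fading channels," arXiv:1303.0707.

[7] U. Maurer and S. Wolf, "Secret-key agreement over unauthenticated public channels, Part II: The simulatability condition," *IEEE Trans. Inf. Theory*, 2003.

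[8] B. K. Dey, S. Jaggi and M. Langberg, "Sufficiently myopic adversaries are blind," *IEEE Trans. Inf. Theory*, 2019.

[9] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, 2009.

[10] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[11] N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari, "Learning with noisy labels," *NeurIPS*, 2013.

[12] A. K. H. Kim, "Minimax bounds for estimation of normal mixtures," *Bernoulli*, 2014.

[13] Y. Polyanskiy and Y. Wu, "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943.

[14] T. T. Cai, X. J. Jeng and J. Jin, "Optimal detection of heterogeneous and heteroscedastic mixtures," *J. R. Stat. Soc. B*, 2011.

[15] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

[16] S. Thangavelu, *Lectures on Hermite and Laguerre Expansions*, Princeton University Press, 1993.
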